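# Approximating rank dependent utility in decision trees: a trichotomy for weighting functions with a power law at zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeantet and Spanjaard proved that finding a pure strategy of maximal rank dependent utility (RDU) in a decision tree is NP-hard. Their reduction tailors the probability weighting function $\varphi$ to the instance. We fix $\varphi$ and ask how closely the optimum can be approached. Utilities are nonnegative, numbers are written in binary, and $\varphi(p)\sim cp^\gamma$ as $p\to0$, with $c>0$ and $\gamma>0$ rational. Unless P = NP, a constant ratio is achievable in polynomial time if and only if $\gamma=1$. In that case, if $\varphi$ is continuous, every ratio $1+\varepsilon$ is achievable. For $\gamma<1$ and trees with $n$ nodes, we obtain ratio $O((\log n)^{1-\gamma})$ in polynomial time. Under the exponential time hypothesis, the best ratio in quasi-polynomial time is then $\Theta((\log n/\log\log n)^{1-\gamma})$. For $\gamma>1$, the gap version of that hypothesis excludes ratio $n^{o(1)}$ in polynomial time. We also treat Prelec's weighting functions.

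*Keywords:* Algorithmic decision theory; Rank dependent utility; Decision trees; Approximation algorithms; Hardness of approximation

## 1. Introduction

An agent who plans under risk chooses among strategies, each of which induces a lottery. If lotteries are compared by expected utility (EU), a decision tree is solved by rolling it back. Observed preferences, however, are often not linear in the probabilities. Quiggin's rank dependent utility model [21] accounts for this by applying a weighting function $\varphi$ to the probability of reaching each utility level. The effect of this change depends strongly on how $\varphi$ treats small probabilities.

**Example 1.** An agent chooses between the sure utility $1$ and a lottery $L$ that yields $4^i$ with probability $16^{-i}$ for $i=1,\dots,m$, and $0$ otherwise. Since $EU(L)<1/3$, rolling back selects the sure utility. For $\varphi(p)=\sqrt p$, each of the $m$ prizes contributes at least $3/4$ to $RDU(L)$, so this choice loses a factor of at least $3m/4$. By contrast, $\varphi(p)=2p-p^2$ lies between $p$ and $2p$. With this function, an EU-optimal strategy loses at most a factor $2$ in any tree.

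The main theorem of Jeantet and Spanjaard [15, Proposition 1] states that maximizing RDU in a decision tree is NP-hard. Its proof builds a staircase function $\varphi$ from a 3-SAT instance. It therefore does not cover any particular weighting function, such as the power and Karmarkar functions of their experiments. Nor does it say whether good strategies are easier to find than optimal ones.

We address both points, for pure strategies and nonnegative utilities. For every fixed $\varphi$ asymptotic to $cp^\gamma$ at zero, with rational $\gamma\neq1$, we show that it is NP-hard to come within *any* constant factor of the optimum. The cases $\gamma<1$ and $\gamma>1$ nevertheless differ: the first admits a sublogarithmic ratio, while the second, under the gap exponential time hypothesis, admits no subpolynomial one. For $\gamma=1$ and continuous $\varphi$, we give an approximation scheme.

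Section 2 introduces the weighting functions under study, and Section 3 discusses earlier work. Section 4 states the main theorem and presents the algorithms. Section 5 deals with Prelec's functions. The reductions are in Appendix A.

## 2. Rank dependent utility

A *weighting function* is a nondecreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. Let $L$ be a lottery on utilities $0=u_0<u_1<\dots<u_k$, and let $G_L(t)$ be the probability of obtaining at least $t$. Then

$$RDU(L)=\int_0^\infty\varphi(G_L(t))\,dt=\sum_{i=1}^k(u_i-u_{i-1})\,\varphi(G_L(u_i)).\tag{1}$$

For a positive rational $\gamma$, we say that $\varphi$ has *order* $\gamma$ if $\varphi(p)/p^\gamma$ has a finite positive limit as $p\to0$. By monotonicity, there are then constants $c_1,c_2>0$ such that

$$c_1p^\gamma\le\varphi(p)\le c_2p^\gamma\qquad(0\le p\le1).\tag{2}$$

**Example 2.** The power function $p^\gamma$ and Karmarkar's function $p^\gamma/(p^\gamma+(1-p)^\gamma)$ [16] have order $\gamma$. So does the function $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ of Tversky and Kahneman [23], in the range where it is monotone. The continuous concave piecewise linear functions, for which [15] gives a mixed integer program, have order $1$.

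## 3. Position of the paper

The closest result is the NP-hardness theorem of [15]. Related work has studied a minimax regret approach to RDU [14], and has proved hardness for multiple priors [8] and for possibilistic Choquet integrals [7]. In Markov decision processes, Brihaye et al. [4] approximate the value under cumulative prospect theory, with randomized strategies and additive error, in exponential time in general. Mirzanejad et al. [18] optimize a surrogate of a rank dependent objective and report an a posteriori gap. We know of no earlier classification of the ratios achievable for RDU in decision trees.

Several of our tools come from earlier work. The approximation scheme uses the rounding technique familiar from multiobjective optimization [19]. The algorithms for $\gamma<1$ are versions of the recursive greedy method of Chekuri and Pál [5]. That method gives ratios $O(\log n)$ and $O(\log n/\log\log n)$ for submodular objectives on various recursive structures [10,25]. We obtain the exponent $1-\gamma$ by comparing its output with a *multiple* of the optimal solution.

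For the lower bounds, we take from [15] the idea of giving each constraint its own scale of utility and probability. With a fixed $\varphi$, this leads to sums of powers of counters, as in concave coverage [3]. Our reduction for $\gamma<1$ follows the recursive composition of Halperin and Krauthgamer [12], refined in [11]. We make it deterministic with the hash functions of [1] and a martingale form of Kolmogorov's estimate for critical branching processes. The reduction for $\gamma>1$ combines a multi-prover system in the style of Feige [9] with Dinur's unordered repetition [6].

## 4. Approximating RDU in a decision tree

### 4.1. Decision tree formalism

A decision tree $\mathcal T$ has decision nodes, chance nodes and leaves. Edges leaving a chance node carry positive rational probabilities that sum to one, and each leaf $\ell$ carries a rational utility $u(\ell)\ge0$. Numbers are written in binary. We write $n$ for the number of nodes, $k$ for the number of distinct positive utilities, and $|\mathcal T|$ for the length of the input. The product of the probabilities on the path from the root to $\ell$ is denoted by $\pi(\ell)$.

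A (pure) *strategy* $\Delta$ reaches the root, all successors of each reached chance node, and one chosen successor of each reached decision node. A *substrategy* at a node $N$ is a strategy of the subtree rooted at $N$. A strategy induces the lottery that gives probability $\pi(\ell)$ to each reached leaf, and we write $G_\Delta$ and $RDU(\Delta)$ accordingly. As in [15], strategies are evaluated at the root.

Problem RDU-OPT($\varphi$) asks for a strategy of maximal value $OPT$, the function $\varphi$ being fixed. An algorithm has *ratio* $\rho$ if it always returns a strategy of value at least $OPT/\rho$. Algorithms are deterministic, logarithms are in base 2, and quasi-polynomial time means time $2^{(\log|\mathcal T|)^{O(1)}}$.

### 4.2. From NP-hardness to a trichotomy

Call a 3-CNF formula *$\delta$-far* if every assignment violates at least a fraction $\delta$ of its clauses. Our finer lower bounds use two standard hypotheses.

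- **ETH** [13]. For some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$.
- **Gap-ETH** [6,17]. For some $c,\delta>0$, satisfiable formulas with $M$ clauses cannot be distinguished from $\delta$-far ones in time $O(2^{cM})$.

**Theorem 1.** *Let $\varphi$ be a fixed weighting function of order $\gamma$. Unless P = NP, RDU-OPT($\varphi$) has a polynomial algorithm of constant ratio if and only if $\gamma=1$. Moreover:*

*(i) If $\gamma=1$ and $\varphi$ is continuous, then for every $\varepsilon>0$ there is a polynomial algorithm of ratio $1+\varepsilon$.*

*(ii) If $\gamma<1$, there is a polynomial algorithm of ratio $O((\log n)^{1-\gamma})$, and a quasi-polynomial algorithm of ratio $O((\log n/\log\log n)^{1-\gamma})$. Under ETH, no quasi-polynomial algorithm has ratio $o((\log n/\log\log n)^{1-\gamma})$.*

*(iii) If $\gamma>1$, there is a polynomial algorithm of ratio $O(k)$, hence $O(n)$. No polynomial algorithm has ratio $2^{(\log n)^{1-\varepsilon}}$ for a fixed $\varepsilon\in(0,1)$, unless NP has quasi-polynomial algorithms. Under Gap-ETH, none has ratio $n^{o(1)}$. These lower bounds hold for trees with a single decision node on each path.*

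**Proof.** For $\gamma=1$, an EU-optimal strategy has ratio $c_2/c_1$, by (1) and (2).

For the ratio $O(k)$, compute by rolling back, for each $i$, a strategy that maximizes $G_\Delta(u_i)$. It maximizes the $i$th term of (1), and $OPT$ is at most the sum of these $k$ maximal terms. Return the strategy whose term is largest, which (2) lets us identify up to a constant factor.

The other algorithms are given in Section 4.3. The lower bounds are proved in Appendices A.1–A.4. □

In part (i), one cannot in general ask for an exact algorithm.

**Proposition 1.** *RDU-OPT($\varphi$) is NP-hard for every fixed continuous concave piecewise linear $\varphi$ with rational parameters, other than the identity. This holds even for $k=2$.*

**Proof.** The reduction is from PARTITION; see Appendix A.5. □

### 4.3. Two approaches for approximating RDU

#### 4.3.1. Dynamic programming for order one

We prove Theorem 1(i). The idea is that large utilities occur only with small probabilities, where $\varphi$ is almost linear. They can therefore be summarized by a single expectation.

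If the maximal expected utility is $0$, every strategy is optimal. Otherwise, scale the utilities so that it equals $1$. Then $OPT\ge c_1$. Let $c=\lim_{p\to0}\varphi(p)/p$, and let $1/\varepsilon$ be an integer. Choose an integer $T$ such that $|\varphi(p)-cp|\le\varepsilon p$ for $p\le1/T$, and set $d=T/\varepsilon$. Associate with each strategy the vector $v(\Delta)\in[0,1]^{d+1}$ given by

$$v_0=\int_T^\infty G_\Delta(t)\,dt,\qquad v_j=G_\Delta(j\varepsilon)\quad(1\le j\le d),$$

and put $\Phi(v)=cv_0+\varepsilon\sum_{j=1}^d\varphi(v_j)$.

By Markov's inequality, $G_\Delta(t)\le1/T$ for $t\ge T$. The part of the integral (1) beyond $T$ is thus within $\varepsilon$ of $cv_0$. On $[0,T]$, the integrand is monotone with values in $[0,1]$, so its integral is within $\varepsilon$ of the Riemann sum in $\Phi$. Hence

$$|RDU(\Delta)-\Phi(v(\Delta))|\le2\varepsilon.$$

By uniform continuity, there is an integer $K$ such that $\Phi$ changes by at most $\varepsilon$ when each coordinate changes by at most $1/K$. For the same reason, a finite table, independent of the instance, suffices to evaluate $\Phi$ within $\varepsilon$.

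The vector $v(\Delta)$ is a sum over the reached leaves. Leaf $\ell$ contributes $\pi(\ell)(u(\ell)-T)_+$ to $v_0$, and contributes $\pi(\ell)$ to $v_j$ when $u(\ell)\ge j\varepsilon$. Round each contribution down to a multiple of $1/(Kn)$. This changes each coordinate of $v(\Delta)$ by at most $1/K$.

Every substrategy extends to a strategy, so the rounded vectors of substrategies lie in a grid of $(Kn+1)^{d+1}$ points. Working upward from the leaves, compute at each node the attainable rounded vectors, with one witness for each. At a decision node, take the union of the successors' sets. At a chance node, take their Minkowski sum, one successor at a time. At the root, return a witness that maximizes the tabulated value of $\Phi$.

The running time is polynomial. Every strategy is evaluated with error at most $4\varepsilon$, so the loss is at most $8\varepsilon\le(8\varepsilon/c_1)\,OPT$. Since $\varepsilon$ can be taken arbitrarily small, part (i) follows. □

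#### 4.3.2. Recursive greedy for order below one

The upper bounds of Theorem 1(ii) are the case $g_0(p)=p^\gamma$ of the next statement.

**Proposition 2.** *Let $0\le\gamma<1$. Let $g_0$ be concave and nondecreasing on $[0,\infty)$, with $g_0(0)=0$ and $g_0(hp)\ge h^\gamma g_0(p)$ for $h\ge1$. Assume that $g_0$ can be computed within a factor $2$ in polynomial time, and that $\varphi$ and $g_0$ agree up to constant factors on $[0,1]$. Then RDU-OPT($\varphi$) admits ratio $O((\log n)^{1-\gamma})$ in polynomial time, and ratio $O((\log n/\log\log n)^{1-\gamma})$ in time $n^{O(\log^2n)}|\mathcal T|^{O(1)}$.*

We use a positive integer $h=O(\log n)$, chosen below. To allow exact arithmetic, we first replace $g_0$ by a piecewise linear function. Take consecutive powers $2^j$ spanning the interval $[\min_\ell\pi(\ell),h]$, and compute rationals $y_j\in[g_0(2^j),2g_0(2^j)]$. Let $g$ be the least nonnegative concave nondecreasing function on $[0,\infty)$ with $g(2^j)\ge y_j$ for all these $j$. Minimality gives $g\le2g_0$. On the interval above, concavity gives $g\ge g_0/2$.

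For a substrategy $\Delta$, let $v_i(\Delta)$ now denote the sum of $\pi(\ell)$ over its reached leaves of utility at least $u_i$. For $v,b\in\mathbb R_+^k$, define

$$F(v)=\sum_{i=1}^k(u_i-u_{i-1})\,g(v_i),\qquad F(v\mid b)=F(b+v)-F(b).$$

The gain $F(v\mid b)$ is nondecreasing in $v$ and, by concavity, nonincreasing in $b$. Consequently,

$$F(v+v'\mid b)=F(v\mid b)+F(v'\mid b+v)\le F(v\mid b)+F(v'\mid b).\tag{3}$$

Our procedures take a node $N$ and a vector $b$, and return a substrategy $\Delta$ at $N$. A procedure has *guarantee* $\rho$ at $N$ if, for all $b$ and all substrategies $\Delta^*$ at $N$,

$$F(h\,v(\Delta^*)\mid b)\le\rho\,F(v(\Delta)\mid b).$$

At a leaf there is only one substrategy, and (3) gives guarantee $h$.

To *chain* nodes $N_1,\dots,N_r$ from $b$, set $b_1=b$. For $j=1,\dots,r$, obtain $\Delta_j$ by a call on $(N_j,b_j)$, and set $b_{j+1}=b_j+v(\Delta_j)$.

**Lemma 1.** *Suppose the calls have guarantee $\rho-1$ at $N_1,\dots,N_{r-1}$ and guarantee $\rho$ at $N_r$. Then, for all substrategies $\Delta_j^*$ at $N_j$,*

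$$F\Big(h\sum_jv(\Delta_j^*)\,\Big|\,b\Big)\le\rho\,F\Big(\sum_jv(\Delta_j)\,\Big|\,b\Big).$$

**Proof.** Put $o_j=h\,v(\Delta_j^*)$ and $f_j=F(v(\Delta_j)\mid b_j)$. Monotonicity, (3) and $b_r\ge b_j$ give

$$F\Big(\sum_jo_j\,\Big|\,b\Big)\le\sum_{j<r}f_j+F\Big(\sum_jo_j\,\Big|\,b_r\Big)\le\sum_{j<r}f_j+\sum_jF(o_j\mid b_j)\le\rho\sum_jf_j.$$

The last sum telescopes to the required gain. □

**Algorithm 1:** GREEDY($N,b$)

1. If $N$ is a leaf, return its only substrategy.
2. If $N$ is a decision node, call GREEDY($N',b$) on each successor $N'$. Choose the successor whose result $\Delta$ maximizes $F(v(\Delta)\mid b)$, and return this choice together with $\Delta$.
3. If $N$ is a chance node, order its successors so that one with the most leaves below it comes last. Chain them from $b$ and return the union of the results.

**Proof of Proposition 2.** By induction, Algorithm 1 has guarantee $h+\log\lambda$ at a node with $\lambda$ leaves below it. At a decision node, consider the successor chosen by $\Delta^*$. At a chance node, every successor but the last has at most $\lambda/2$ leaves, and Lemma 1 applies. Each node is called once, so the time is polynomial.

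Take $h=\lceil\log n\rceil$, so that the guarantee at the root is $2h$. Let $\Delta$ be the output for $b=0$, and let $\Delta^*$ be optimal. Then

$$F(v(\Delta))\ge\frac{F(h\,v(\Delta^*))}{2h}\ge\frac{h^{\gamma}}{4h}\sum_i(u_i-u_{i-1})\,g_0(v_i(\Delta^*)).\tag{4}$$

The left side is $O(RDU(\Delta))$, and the last sum is $\Omega(OPT)$. The ratio is therefore $O(h^{1-\gamma})$.

For the second algorithm, assume $n\ge4$ and let $d=\lceil\log n\rceil$. In a call on an internal node $N$, an internal node of its subtree is *heavy* if its own subtree contains more than a fraction $1/d$ of the nodes of the subtree of $N$. The *frontier* of a substrategy consists of its reached nodes that are not heavy but have a heavy parent.

The lowest heavy nodes reached by a substrategy have disjoint subtrees, so there are fewer than $d$ of them. These nodes, with the decisions made at them, determine all decisions at reached heavy nodes, and hence the frontier. We can thus enumerate all possibilities in time $n^{O(d)}$. For each one, chain recursive calls on the frontier from $b$. Return the result of largest gain.

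By Lemma 1, each level of recursion adds at most $1$ to the guarantee. There are at most $h=\lceil\log_dn\rceil+1=O(\log n/\log\log n)$ levels. With this $h$, the guarantee at the root is again $2h$, and (4) applies. The number of calls is $n^{O(dh)}$. □

## 5. Prelec's weighting functions

Prelec [20] proposed the family $\varphi(p)=\exp(-\beta(-\ln p)^\alpha)$. For $\alpha=1$ these are power functions. For other values of $\alpha$ they have no order, and they behave as the limiting cases $\gamma=0$ and $\gamma=\infty$.

**Theorem 2.** *Let $\varphi$ be Prelec's function with fixed positive rational parameters $\alpha\ne1$ and $\beta$. Unless P = NP, no polynomial algorithm for RDU-OPT($\varphi$) has constant ratio. Moreover:*

*(i) If $\alpha<1$, the conclusions of Theorem 1(ii) hold with $\gamma=0$.*

*(ii) If $\alpha>1$, there is a polynomial algorithm of ratio $O(k)$. Unless P = NP, there is none of ratio $k^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$.*

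**Proof.** Let $\alpha<1$ and put $y=-\ln p$. Then $\varphi'(p)=\alpha\beta y^{\alpha-1}e^{y-\beta y^\alpha}$, which increases with $y$ when $y$ is large. So $\varphi$ is concave on $[0,p_0]$ for some rational $p_0>0$, and Proposition 2 applies with $\gamma=0$ and $g_0(p)=\varphi(\min\{p,p_0\})$.

The ratio $O(k)$ is obtained as in Theorem 1, by evaluating $\varphi$ within a constant factor. The lower bounds are proved in Appendices A.3 and A.6. □

## 6. Conclusion

For weighting functions with a power law at zero, the exponent decides whether RDU can be approximated within a constant factor, assuming P ≠ NP. The nonlinear power functions and the usual inverse S-shaped functions fall on the hard side. For the latter, a single greedy traversal of the tree still achieves a ratio that is at most logarithmic.

Some questions remain. For $\gamma<1$, our threshold is tight for quasi-polynomial time, but a factor $(\log\log n)^{1-\gamma}$ separates it from our polynomial algorithm. For $\gamma>1$, we do not know the best polynomial ratio. Our inapproximability proofs, like the reduction of [15], use utilities of exponentially different magnitudes, so they do not apply to utilities in a narrow range. Mixed strategies are not considered here.

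## Appendix A. Proofs

### A.1. Counting trees

A *counting tree* has the shape of a decision tree, without probabilities or utilities. It comes with $m$ *counters*, of positive integer weights $a_1,\dots,a_m$, and each leaf carries a vector $z(\ell)$ of $m$ nonnegative integers. For a strategy $\Delta$, let $Z=Z(\Delta)$ be the sum of these vectors over the reached leaves. With the convention $0^0=0$, put

$$W_\gamma(\Delta)=\sum_{i=1}^ma_iZ_i^\gamma.$$

**Lemma 2.** *Let $\varphi$ have order $\gamma$, or let $\varphi$ be as in Theorem 2(i) and put $\gamma=0$. A counting tree can be turned in polynomial time into a decision tree with the same strategies, such that $RDU(\Delta)=\Theta(W_\gamma(\Delta))$ for every $\Delta$. The implied constants depend only on $\varphi$. The shape of the tree changes only in that leaves are replaced by lotteries.*

**Proof.** Let $s$ be the length of the description of the counting tree. There are at most $s$ nodes and at most $s$ counters. Both $\sum_ia_i$ and $\sum_{\ell,i}z_i(\ell)$ are less than $2^s$.

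We will choose numbers $w_i>0$ and $p_i=2^{-t_i}$, where the $t_i$ are integers with $t_1\ge2s$ and $t_{i+1}\ge t_i+2s$. Give each chance node the uniform distribution. The product of the out-degrees along a path is at most $2^s$, so $\pi(\ell)\ge2^{-s}$. Replace each leaf $\ell$ by the lottery that yields

$$u_i=w_1+\dots+w_i\quad\text{with probability }p_iz_i(\ell)/\pi(\ell)\qquad(1\le i\le m),$$

and $0$ otherwise. These probabilities sum to at most $2^{2s}p_1\le1$. Branches of probability zero are omitted. Writing $G_i=G_\Delta(u_i)$, we get

$$G_i=\sum_{j\ge i}p_jZ_j,\qquad RDU(\Delta)=\sum_iw_i\varphi(G_i),\tag{5}$$

and

$$p_iZ_i\le G_i\le p_iZ_i+2^sp_{i+1}\le p_i(Z_i+1)\le2^sp_i.\tag{6}$$

It suffices to secure two properties:

(a) if $Z_i\ge1$, then $w_i\varphi(G_i)=\Theta(a_iZ_i^\gamma)$;

(b) if $Z_i=0$, then $w_i\varphi(G_i)=O(2^{-s}a_i)$.

Indeed, the terms in (b) then sum to $O(1)$. If $Z\neq0$, we have $W_\gamma\ge1$, which absorbs them. If $Z=0$, both values vanish.

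*Functions of order $\gamma$.* Take an integer $L=O(s)$ such that $L\ge2s+s/\gamma$ and $\gamma L$ is an integer. Set $t_i=iL$ and $w_i=a_ip_i^{-\gamma}$. By (2) and (6), a term with $Z_i\ge1$ lies between $c_1a_iZ_i^\gamma$ and $c_2a_i(2Z_i)^\gamma$. A term with $Z_i=0$ is at most $c_2a_i2^{(s-L)\gamma}\le c_2a_i2^{-s}$.

*Prelec's functions with $\alpha<1$.* We have

$$\varphi(2^{-t})=2^{-\kappa t^\alpha},\qquad\kappa=\beta(\ln2)^{\alpha-1}.\tag{7}$$

Fix an integer $r$ with $r\alpha\ge1$ and $r(1-\alpha)\ge1$. Take an integer $L=O(s)$ with $L\ge s\max\{2,\kappa,1/\kappa\}$, and set $t_i=(iL)^r$. Then

$$t_{i+1}^\alpha-t_i^\alpha\ge L,\qquad t_i^\alpha-(t_i-s)^\alpha\le s\,t_i^{\alpha-1}\le s/L.$$

Hence $\varphi(p_{i+1})\le2^{-s}\varphi(p_i)$ and $\varphi(2^sp_i)\le2\varphi(p_i)$. Using (7), compute an integer $w_i$ with $a_i\le w_i\varphi(p_i)\le4a_i$. By (6), a term with $Z_i\ge1$ lies in $[a_i,8a_i]$. A term with $Z_i=0$ is at most $w_i\varphi(2^sp_{i+1})\le8a_i2^{-s}$.

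In both cases, all numbers have length polynomial in $s$. □

### A.2. The source of hardness

We use the PCP theorem [2] in the following form. There are $\delta\in(0,1)$ and a polynomial transformation of 3-CNF formulas that maps satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\delta$-far ones.

Consider a formula with $M$ clauses of three literals each, repetitions allowed. It has $3M$ *occurrences* $(C,x)$ of a variable $x$ in a clause $C$. A *question* is a clause or a variable. An *answer* to a variable is a truth value, and an answer to a clause is a satisfying assignment of its variables. There are at most $4M$ questions, and at most $13M$ pairs consisting of a question and an answer to it.

Once every question has an answer, an occurrence $(C,x)$ is *conflicting* if the answers to $C$ and to $x$ disagree on $x$. In a $\delta$-far formula, at least a fraction $\delta/3$ of the occurrences conflict, because each clause violated by the answers to the variables contains a conflict.

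Raz's parallel repetition theorem [22] then gives a constant $\theta<1$, depending only on $\delta$, with the following property.

**(R)** In a $\delta$-far formula, draw $r$ occurrences $(C_j,x_j)$ independently and uniformly. Suppose the clauses are answered as a function of $(C_1,\dots,C_r)$, and the variables as a function of $(x_1,\dots,x_r)$. Then the two answers agree on $x_j$ for every $j$ with probability at most $\theta^r$.

A construction of counting trees from formulas has *gap* $\Gamma$ if, for an explicit $V>0$, satisfiable formulas give $\max W_\gamma\ge V$ and $\delta$-far formulas give $\max W_\gamma\le V/\Gamma$. By Lemma 2, an algorithm for RDU-OPT($\varphi$) separates the two cases as soon as its ratio is at most $c_0\Gamma$, where $c_0>0$ depends only on $\varphi$. One simply evaluates $W_\gamma/V$ on its output, within a factor $2$.

### A.3. Lower bounds for $0\le\gamma<1$

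We first bound the survival probability of a population whose expected size is constant.

**Lemma 3.** *Let $0<\eta\le1$. Let $Y_0=1,Y_1,\dots,Y_H$ be a martingale with nonnegative integer values and $Y_{j+1}\le2Y_j$. Suppose that, whenever $Y_j\le H$, the variance of $Y_{j+1}$ given the past is at least $\eta Y_j$. Then $\Pr(Y_H>0)\le12/(\eta H)$.*

**Proof.** Put $c=\eta/6$ and $\psi_a(z)=(1-z/a)_+^2$. We claim that, for $a\ge1$ and $a'=a+c\le1+H$,

$$\mathbb E[\psi_a(Y_{j+1})\mid\text{past}]\ge\psi_{a'}(Y_j).\tag{8}$$

Condition on the past and write $z=Y_j$. The claim is immediate if $z=0$ or $z\ge a'$. Otherwise $1\le z\le H$. Let $D=z-Y_{j+1}$ and $y=a-z>-c$. We have $\mathbb ED=0$, $|D|\le z$ and $\mathbb ED^2\ge\eta z$. After multiplication by $a^2$, the claim reads

$$\mathbb E(y+D)_+^2\ge(y+cz/a')^2,$$

where $y+cz/a'=a(1-z/a')>0$.

Suppose first that $y\ge c$. Then

$$(y+D)_+^2\ge y^2+2yD+(y/a)D^2.$$

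For $D\ge-y$, this holds because $y\le a$. For $D<-y$, it holds because both $y^2$ and $(y/a)D^2$ are at most $y|D|$. Taking expectations gives $\mathbb E(y+D)_+^2\ge y^2+\eta yz/a$. This suffices, since

$$(y+cz/a')^2\le y^2+(cz/a)(2y+c)\le y^2+3cyz/a.$$

Suppose next that $|y|<c$. We have $\mathbb ED_+=\mathbb E|D|/2\ge\mathbb ED^2/(2z)\ge3c$. Hence $\mathbb E(y+D)_+\ge2c\ge y+cz/a'$, and Jensen's inequality completes the proof of (8).

Applying (8) $H$ times gives

$$\Pr(Y_H=0)=\mathbb E\psi_1(Y_H)\ge\psi_{1+cH}(1)\ge1-\frac2{cH}.\qquad\square$$

**Lemma 4.** *Let $0\le\gamma<1$ and $1\le H\le M$. There is a construction of counting trees that runs in time $(2M)^{O(H)}$ and has gap $(\delta H/72)^{1-\gamma}$.*

**Proof.** *The tree.* Let $\mathcal B$ be the alphabet of pairs (question, answer). The chance nodes are the words over $\mathcal B$ of length less than $H$, the root being the empty word. The leaves are the words of length $H$. Below a chance node $w$ there is one decision node for each question $q$. Choosing answer $a$ at this node leads to the word $w\cdot(q,a)$. Thus a strategy answers every question anew below each chance node it reaches.

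*The counters.* Let $\mathbb F$ be the smallest field of characteristic $2$ with at least $\max\{13M,H^3\}$ elements, and identify $\mathcal B$ with a subset of $\mathbb F$. For a word $w=b_1\cdots b_j$, let $P_w(t)=\sum_ib_it^{i-1}$.

A *test* consists of an occurrence $(C,x)$, an element $t\in\mathbb F$, and an $\mathbb F_2$-affine map $A:\mathbb F\to\{0,1\}$. It assigns the bit $\sigma(w)=A(P_w(t))$ to each word $w$. The test *accepts* the letter $(q,a)$ after $w$ in exactly two cases:

- $q=C$, and $a$ gives $x$ the value $\sigma(w)$;
- $q=x$, and $a=1-\sigma(w)$.

There is one counter, of weight $1$, for each sequence $\tau=(\tau_1,\dots,\tau_H)$ of tests. A word $b_1\cdots b_j$ is *alive* for $\tau$ if $\tau_i$ accepts $b_i$ after $b_1\cdots b_{i-1}$ for every $i\le j$. We set $z_\tau(\ell)=1$ if the leaf $\ell$ is alive for $\tau$, and $z_\tau(\ell)=0$ otherwise. There are $m=(6M|\mathbb F|^2)^H$ counters, and the construction takes the stated time.

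*The value of a strategy.* Fix a strategy and draw $\tau$ uniformly. Let $Y_j$ be the number of reached alive words of length $j$. Then $Y_0=1$ and $W_\gamma=m\,\mathbb EY_H^\gamma$.

Condition on $\tau_1,\dots,\tau_j$. This determines the set $S$ of reached alive words of length $j$. Let $(C,x)$ and $\sigma$ belong to $\tau_{j+1}$, and take $w\in S$. If $(C,x)$ does not conflict for the answers chosen below $w$, then $w$ has exactly one reached alive extension by a letter. If it conflicts, $w$ has two such extensions for one value of $\sigma(w)$, and none for the other. Therefore

$$Y_{j+1}-Y_j=\sum_{w\in S}e_w(-1)^{\sigma(w)},$$

where $e_w\in\{-1,0,1\}$ depends on $\tau_{j+1}$ only through $(C,x)$, and is nonzero exactly in case of conflict.

If the formula is satisfiable, answer everywhere according to a satisfying assignment. Every $e_w$ vanishes, so $Y_H=1$ and $W_\gamma=m$.

Now let the formula be $\delta$-far and the strategy arbitrary. Given $(C,x)$ and $t$, each bit $\sigma(w)$ is uniform. So $(Y_j)$ is a martingale, and clearly $Y_{j+1}\le2Y_j$.

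Suppose $|S|\le H$. The polynomials $P_w$, for $w\in S$, are distinct and have degree less than $H$. Their values at $t$ are therefore all distinct with probability at least $1-\binom H2H/|\mathbb F|\ge1/2$. For such $t$, the bits $\sigma(w)$ are pairwise independent. Since $(C,x)$, $t$ and $A$ are independent, the conditional variance of $Y_{j+1}$ is at least

$$\frac12\sum_{w\in S}\mathbb Ee_w^2\ge\frac\delta6\,Y_j.$$

Lemma 3 gives $\Pr(Y_H>0)\le72/(\delta H)$. By Hölder's inequality, or directly when $\gamma=0$,

$$\mathbb EY_H^\gamma\le(\mathbb EY_H)^\gamma\Pr(Y_H>0)^{1-\gamma}\le\big(72/(\delta H)\big)^{1-\gamma}.\qquad\square$$

**Proof of the lower bounds for $\gamma<1$ in Theorem 1 and for $\alpha<1$ in Theorem 2.** For constant $H$, the construction is polynomial, and its gap is an arbitrarily large constant. A polynomial algorithm of constant ratio would thus imply P = NP.

Next, suppose an algorithm runs in time $2^{O(\log^a|\mathcal T|)}$, with $a\ge1$, and has ratio $o((\log n/\log\log n)^{1-\gamma})$. The PCP transformation maps a formula on $\nu$ variables to one with $M\le\nu^b$ clauses, for some constant $b\ge1$. Formulas with bounded $M$ are solved directly. Otherwise take $H=\lceil M^{1/(2ab)}\rceil$. Then

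$$\log n\le\log|\mathcal T|=O(H\log M)=O(H\log H).$$

Hence $\log n/\log\log n=O(H)$. The ratio is $o(H^{1-\gamma})$, which is less than $c_0$ times the gap when $M$ is large. We thus decide satisfiability in time $2^{O((H\log M)^a)}=2^{o(\nu)}$, contrary to ETH. □

### A.4. Lower bounds for $\gamma>1$

**Lemma 5.** *Let $\gamma>1$ and $1\le H\le M$. There is a construction of counting trees, with one decision node on each path, that runs in time $(2M/H)^{O(H)}$ and has gap $2^{\Omega(H)}$. The constant in the gap depends only on $\gamma$ and $\delta$.*

**Proof.** The root is a chance node. It has one successor for each nonempty set $R$ of at most $H$ questions. This successor is a decision node, with one leaf $(R,f)$ for each way $f$ of answering all questions in $R$.

We begin with one counter of weight $1$ for each sequence $\tau=(C_j,x_j,\sigma_j)_{j\le H}$, where $(C_j,x_j)$ is an occurrence and $\sigma_j$ is a bit. For $S\subseteq\{1,\dots,H\}$, let $q_j^S=C_j$ if $j\in S$, and $q_j^S=x_j$ otherwise. Define $z_\tau(R,f)$ as the number of sets $S$ such that

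- $R=\{q_1^S,\dots,q_H^S\}$, and
- for every $j$, the answer $f(q_j^S)$ gives $x_j$ the value $\sigma_j$.

Permuting the entries of $\tau$ does not change $z_\tau$. We therefore build only one counter for each multiset of entries, weighted by its number of orderings. This leaves $W_\gamma$ unchanged. There are at most $(4eM/H)^H$ sets $R$, at most $7^H$ leaves below each, and $\binom{6M+H-1}{H}\le(7eM/H)^H$ counters. The time bound follows.

Fix a strategy, draw the sequence $\tau$ uniformly, and put $Z=Z_\tau$. Then $W_\gamma=(6M)^H\,\mathbb EZ^\gamma$. For each $S$, let $f$ be the choice of the strategy at the node $\{q_1^S,\dots,q_H^S\}$, and let $y_j^S$ be the value that $f(q_j^S)$ gives to $x_j$. The vector $y^S\in\{0,1\}^H$ does not depend on $\sigma$, and $Z$ counts the sets $S$ with $y^S=\sigma$. Hence

$$Z\le2^H,\qquad\mathbb EZ=1,\qquad\mathbb EZ^2=2^{-H}\sum_{S,S'}\Pr(y^S=y^{S'}).$$

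If the strategy follows a satisfying assignment, all the $y^S$ coincide. Then $Z=2^H$ with probability $2^{-H}$, and $\mathbb EZ^\gamma=2^{(\gamma-1)H}$.

Let the formula be $\delta$-far. Given $S$ and $S'$, fix the occurrences at all positions outside $S\setminus S'$. At the remaining positions, the answers that define $y^S$ depend only on the clauses, and those that define $y^{S'}$ depend only on the variables. By (R), $\Pr(y^S=y^{S'})\le\theta^{|S\setminus S'|}$. Summing over $S$ and $S'$ gives

$$\mathbb EZ^2\le2^{-H}(3+\theta)^H.$$

Let $\mu=\min\{\gamma-1,1\}$. Jensen's inequality, for the probability measure of density $Z$, gives $\mathbb E[Z\cdot Z^\mu]\le(\mathbb EZ^2)^\mu$. Therefore

$$\mathbb EZ^\gamma\le2^{(\gamma-1-\mu)H}(\mathbb EZ^2)^\mu\le2^{(\gamma-1)H}\Big(\frac{3+\theta}4\Big)^{\mu H}.\qquad\square$$

**Proof of the lower bounds for $\gamma>1$ in Theorem 1.** Taking $H$ constant excludes every constant ratio unless P = NP.

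With $H=\lceil(\log M)^{2/\varepsilon}\rceil$ and $M$ large, the construction is quasi-polynomial and $\log n=O(H^{1+\varepsilon/2})$. Thus $(\log n)^{1-\varepsilon}=o(H)$. A polynomial algorithm of ratio $2^{(\log n)^{1-\varepsilon}}$ would then decide 3-SAT in quasi-polynomial time.

Finally, suppose a polynomial algorithm has ratio $n^{o(1)}$. Let $c$ and $\delta$ be the constants of Gap-ETH, and take $H=\lceil\xi M\rceil$ for a constant $\xi\in(0,1)$. Building the tree and running the algorithm takes time $2^{O(\xi\log(2/\xi)M)}$, where the implied constant does not depend on $\xi$. For small $\xi$, this is $O(2^{cM})$. The ratio is $2^{o(M)}$ and the gap is $2^{\Omega(\xi M)}$, which contradicts Gap-ETH. □

### A.5. Proof of Proposition 1

Let $\varphi$ have slope $c$ on its first piece $[0,\theta]$, and slope $c'<c$ on its second piece $[\theta,\theta']$. Put $w=(c+c')/(2c)$ and $\eta=\min\{\theta/4,\theta'-\theta\}$.

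Consider a PARTITION instance $b_1,\dots,b_r$ of sum $B$. The root is a uniform chance node over $r$ decision nodes. At the $j$th one, the agent picks a sign $s_j=\pm1$. This leads to the lottery on $\{0,1,1+w\}$ defined by

$$G(1)=\theta+\eta s_jb_j/B,\qquad G(1+w)=\theta/2-\eta s_jb_j/B.$$

With $y=\eta\sum_js_jb_j/(rB)$, the value of a strategy is

$$\varphi(\theta+y)+wc\,(\theta/2-y)=c\theta+\frac{wc\theta}2-\frac{c-c'}2\,|y|.$$

An optimal strategy therefore has $y=0$ if and only if the numbers can be split into two parts of equal sum. □

### A.6. Lower bound for Prelec's functions with $\alpha>1$

Zuckerman [24] proved that, for every $\varepsilon\in(0,1)$, it is NP-hard to approximate a maximum independent set of an $m$-vertex graph within $m^{1-\varepsilon}$. We may assume that $m$ is large and that every vertex $i$ has degree $d_i\ge1$.

Fix an integer $r$ with $r(\alpha-1)\ge2$. Set $L=m^r$ and $p_i=2^{-iL}$. Using (7), compute integers $w_i$ with $1\le w_i\varphi(p_i)\le4$, and put $u_i=w_1+\dots+w_i$.

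The root is a uniform chance node over the edge set $E$. For each edge, the agent chooses an endpoint $i$. This yields $u_i$ with probability $|E|p_i/d_i\le1$, and $0$ otherwise. Thus $k=m$. Let $Z_i$ be the fraction of the edges at $i$ for which $i$ is chosen. Then (5) holds, and

$$p_iZ_i\le G_i\le p_i(Z_i+2^{1-L}).$$

If $Z_i<1$, then $Z_i\le1-1/m$, so $G_i\le p_i2^{-1/(2m)}$. By (7) and the convexity of $t^\alpha$,

$$\varphi(G_i)/\varphi(p_i)\le2^{-\kappa\alpha L^{\alpha-1}/(2m)}\le1/m.$$

If $Z_i=1$, then $p_i\le G_i\le p_i2^y$ with $y=2^{2-L}$, so

$$1\le\varphi(G_i)/\varphi(p_i)\le2^{\kappa\alpha(mL)^{\alpha-1}y}\le2.$$

The set $I(\Delta)=\{i:Z_i=1\}$ is independent, and these estimates give

$$|I(\Delta)|\le RDU(\Delta)\le8|I(\Delta)|+4.$$

Conversely, every independent set is contained in $I(\Delta)$ for some strategy $\Delta$. A strategy of ratio $\rho$ therefore yields an independent set of ratio $12\rho$: take $I(\Delta)$, or a single vertex if $I(\Delta)$ is empty. Unless P = NP, this excludes both constant ratios and the ratio $k^{1-\varepsilon}$. □
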